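\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=black,linkcolor=black,urlcolor=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}_{\epsilon}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Integration by Parts for Estimating Derivatives of Feature Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berry and Harlim showed that a Gaussian-weighted correlation between data on a manifold and the values of a feature map $\cH$ recovers the derivative $D\cH$, up to a bias $\epsilon R_{\cH}+\cO(\epsilon^2)$ in the bandwidth $\epsilon$. In this paper, we give a short and self-contained proof of their theorem. One integration by parts turns the correlation into the weighted average of a function whose value at the base point is the derivative. Repeating the same identity expands this average in powers of $\epsilon$. The argument uses no geodesics, no expansion of the kernel or the volume form, no Gaussian moments, and no splitting into tangent and normal directions. We then obtain the complete matrix $R_{\cH}$, the scaling of the local singular values, and the pullback theorem for local kernels.
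\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Suppose that data are sampled from a manifold $\cM\subset\R^m$, and that each data point comes with the value of a feature map $\cH:\cM\to\cN\subset\R^n$. The iterated diffusion map of Berry and Harlim \cite{BH} deforms the geometry of the data in favor of the feature, and each of its steps requires an estimate of $D\cH$. The main theorem of their paper \cite[Theorem 3.1]{BH} justifies such an estimate. It says that a weighted correlation of nearby displacements in the data and in the feature approximates the derivative, with a bias that is linear in the bandwidth $\epsilon$ up to an error of order $\epsilon^2$.

In the limit of large data this correlation is a ratio of two integrals, and the existing arguments expand the two integrals separately. The proof in \cite{BH} compares chords with geodesics, imports the localization and volume estimates of Coifman and Lafon \cite{CL}, and evaluates Gaussian moments in three cases, according to which directions are tangent or normal. Similar moment calculations underlie the work on local covariance and regression in \cite{SW,CW,WW,Levada}. The leading term can also be read as a carr\'e du champ \cite{Jones,JL,Bamberger}, which follows quickly from the kernel expansion in \cite[Lemma 8]{CL}. The work is then contained in that expansion, and the remainder claimed in \cite{BH} requires it to one further order. Expansions to all orders are proved by Liou and Lu \cite{LL} using geodesic polar coordinates and spherical moments. They also follow from Laplace's method \cite{Kirwin}, whose usual proof combines the Morse lemma with Gaussian moments.

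In this paper, we evaluate neither integral. The idea can be seen on a uniformly sampled unit circle with the base point at angle zero. The weight is $e^{(\cos\theta-1)/\epsilon}$ and the tangential displacement is $\sin\theta$, so for every smooth periodic function $h$,
\[
\frac1\epsilon\int_{-\pi}^{\pi} h(\theta)\sin\theta\; e^{(\cos\theta-1)/\epsilon}\,d\theta=\int_{-\pi}^{\pi} h'(\theta)\,e^{(\cos\theta-1)/\epsilon}\,d\theta .
\]
Thus the correlation is exactly an average of the derivative. The same weight appears on both sides, so its total mass never has to be computed. On a general manifold, every smooth function that vanishes at the base point is locally a combination of the partial derivatives of the exponent, and the same step applies.

Integration by parts is a classical source of asymptotic expansions, and the idea is not ours. It underlies Stein's identity \cite{Stein} and the treatment of stationary phase in \cite[Section 7.7]{Hormander}. Woodroofe \cite{Woodroofe} expanded posterior distributions by transforming the likelihood to an exact Gaussian and applying Stein's identity. Recently, Rawal \cite{Rawal} combined a Stein identity on a tangent space with Taylor expansions and Gaussian moments. Closest to our argument is the recursion of Gwilliam and Johnson-Freyd \cite{GJF}, which computes normalized expectations as formal power series. Our contribution is to run such a recursion directly on the weights of the estimator, with explicit vector fields and with remainders that are bounded by inspection.

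In Section~\ref{background} we fix the notation and assumptions. In Section~\ref{main} we state and prove the theorem, using only calculus and the strong law of large numbers. The remainder of the paper gives consequences, none of which is needed for that proof. We recover the scaling of the singular values in Section~\ref{svd} and compute $R_{\cH}$ in Section~\ref{bias}. In Section~\ref{pullback} we derive the other theorem stated in \cite{BH}, which is quoted there from Berry and Sauer \cite{BS}. We close with a brief account of the scope of the method.

\section{Background}\label{background}

In this section, we describe the quantity to be estimated and the average that appears in the limit of large data.

\subsection{The Derivative in Ambient Coordinates}

Let $\cM\subset\R^m$ be a smooth embedded manifold of dimension $d$ with volume measure $dV$, and let $x_1,x_2,\ldots$ be independent samples with density $p$. Fix a point $x\in\cM$ that is not on the boundary. We assume that $p$ and $\cH$ are smooth near $x$, that $p(x)>0$, and that $\int_{\cM}\|\cH\|\,p\,dV<\infty$. We do not require $\cM$ to be compact, and we place no condition on the rank of $D\cH$. If $x$ is itself a sample we condition on it, since a single term does not affect the limits below.

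These assumptions are implicit in \cite{BH}, and the conditions on $x$ cannot be dropped. For $\cM=[-1,1]$, $p(z)=3z^2/2$, $\cH(z)=z$ and $x=0$, the estimate below tends to $3$ instead of $1$. For the uniform density on $[0,1]$, $\cH(z)=z^2$ and $x=0$, its bias has order $\sqrt\epsilon$.

Let $\cI(x)$ be a $d\times m$ matrix whose rows are an orthonormal basis of $T_x\cM$, and define $\cI_{\cN}$ likewise for $\cN$. The target of the estimate is the $n\times m$ matrix
\[
D\hat{\cH}(x)=\cI_{\cN}(\cH(x))^\top D\cH(x)\,\cI(x),
\]
which acts as $D\cH(x)$ on tangent vectors and annihilates normal vectors.

Choose any smooth parametrization $z=\psi(u)$ of a neighborhood of $x$ by a ball $B\subset\R^d$ centered at the origin, with $\psi(0)=x$ and $D\psi(0)=\cI(x)^\top$. We identify $B$ with its image, and $\nabla$ and $\dv$ always denote the Euclidean operators in $u$. Writing components as superscripts, the chain rule gives
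\begin{equation}\label{entries}
D\hat{\cH}(x)_{\alpha\beta}=\nabla\cH^\alpha(0)\cdot\nabla z^\beta(0).
\end{equation}
We take $B$ small enough that $\cH$ is smooth on $B$ and the sampling measure there is $\rho(u)\,du$ with $\rho$ smooth and positive. For a vector field $U$ we write $\dv_\rho U=\rho^{-1}\dv(\rho U)$. Functions with compact support in $B$ are extended by zero to $\cM$.

\subsection{The Weighted Average}

Set $\phi(z)=\frac12\|z-x\|^2$. We will use two properties of this nonnegative function:
\begin{enumerate}
\item[(P1)] $\phi(0)=0$, $\nabla\phi(0)=0$, and the Hessian is $\nabla^2\phi(0)=I_{d\times d}$.
\item[(P2)] Outside any neighborhood of $x$ in $\cM$, the function $\phi$ has a positive lower bound.
\end{enumerate}
The first holds because $D\psi(0)$ has orthonormal columns, and the second because $\cM$ is embedded. For $0<\epsilon\le1$ define
\begin{equation}\label{average}
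\E[F]=\frac{\int_{\cM}F\,e^{-\phi/\epsilon}\,p\,dV}{\int_{\cM}e^{-\phi/\epsilon}\,p\,dV}.
\end{equation}
We call $F$ \emph{admissible} if it is smooth on $B$ and $Fe^{-\phi}p$ is integrable on $\cM$. Since $\|z-x\|e^{-\phi}$ is bounded, the entries of $(\cH(z)-\cH(x))(z-x)^\top$ are admissible.

\section{Derivatives from Weighted Correlations}\label{main}

We can now state and prove the theorem of Berry and Harlim.

\begin{thm}[{\cite[Theorem 3.1]{BH}}]\label{thm1}
Under the assumptions of Section~\ref{background}, put $y_j=\cH(x_j)$, $y=\cH(x)$ and $D(x)=\sum_{j=1}^Ne^{-\|x_j-x\|^2/(2\epsilon)}$. Let $X$ and $Y$ have the columns
\[
X_j=D(x)^{-1/2}e^{-\|x_j-x\|^2/(4\epsilon)}(x_j-x),\qquad
Y_j=D(x)^{-1/2}e^{-\|x_j-x\|^2/(4\epsilon)}(y_j-y).
\]
For each $\epsilon\in(0,1]$ the limit below exists almost surely and is deterministic. There is a matrix $R_{\cH}(x)\in\R^{n\times m}$, independent of $\epsilon$, such that as $\epsilon\to0$,
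\begin{equation}\label{result}
\lim_{N\to\infty}\frac1\epsilon YX^\top=D\hat{\cH}(x)+\epsilon R_{\cH}(x)+\cO(\epsilon^2).
\end{equation}
\end{thm}

\begin{proof}
We first divide by $\nabla\phi$. For $f$ smooth on $B$, the fundamental theorem of calculus gives $\nabla\phi(u)=A(u)u$ and $f(u)-f(0)=b_f(u)\cdot u$, where
\begin{equation}\label{Ab}
A(u)=\int_0^1\nabla^2\phi(su)\,ds,\qquad b_f(u)=\int_0^1\nabla f(su)\,ds.
\end{equation}
The matrix $A$ is symmetric and $A(0)=I$. Fix a smooth cutoff $\chi$ that equals $1$ near $0$ and has compact support in the part of $B$ where $A$ is invertible. The smooth vector field $W_f=\chi A^{-1}b_f$ then satisfies
\begin{equation}\label{divide}
W_f\cdot\nabla\phi=\chi\,(f-f(x)),\qquad W_f(0)=\nabla f(0).
\end{equation}

The cutoff is harmless. By (P2) there is $c>0$ with $\phi\ge2c$ wherever $\chi\ne1$. For admissible $F$, the numerator of $\E[(1-\chi)F]$ is therefore $\cO(e^{-2c/\epsilon})$. The denominator is at least $e^{-c/\epsilon}\int_{\{\phi<c\}}p\,dV$, and this integral is positive. Hence $\E[(1-\chi)F]=\cO(e^{-c/\epsilon})$.

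Next we integrate by parts. For a smooth field $U$ with compact support in $B$, the identity $\int_B\dv(e^{-\phi/\epsilon}\rho U)\,du=0$ reads $\E[U\cdot\nabla\phi]=\epsilon\,\E[\dv_\rho U]$. Take $U=hW_f$, where $h$ is smooth on $B$ and $h\,(f-f(x))$ is admissible. By \eqref{divide} and the cutoff estimate,
\begin{equation}\label{key}
\E\big[h\,(f-f(x))\big]=\epsilon\,\E\big[\dv_\rho(hW_f)\big]+\cO(e^{-c/\epsilon}).
\end{equation}

Write $Lf=\dv_\rho W_f$. With $h=1$, equation \eqref{key} says that $\E[F]=F(x)+\epsilon\,\E[LF]+\cO(e^{-c/\epsilon})$ for admissible $F$. The function $LF$ is smooth with compact support, so we may apply this again to $LF$, and so on. Since $|\E[L^kF]|\le\sup|L^kF|$, we obtain for every $k\ge1$,
\begin{equation}\label{iterate}
\E[F]=F(x)+\epsilon\,LF(x)+\cdots+\epsilon^{k-1}L^{k-1}F(x)+\cO(\epsilon^k).
\end{equation}

Finally, take $h=\cH^\alpha-\cH^\alpha(x)$ and $f=z^\beta$, and set
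\begin{equation}\label{G}
G=\dv_\rho(hW_f)=\nabla h\cdot W_f+h\,Lf.
\end{equation}
Since $h(x)=0$, equations \eqref{divide} and \eqref{entries} give $G(x)=D\hat{\cH}(x)_{\alpha\beta}$. The entry $(YX^\top)_{\alpha\beta}$ is the average of $h\,(f-f(x))$ over the samples with weights $e^{-\phi(x_j)/\epsilon}$. We apply the strong law of large numbers to its numerator and denominator, then \eqref{key}, and then \eqref{iterate} with $k=2$:
\[
\lim_{N\to\infty}\frac1\epsilon(YX^\top)_{\alpha\beta}
=\frac1\epsilon\E\big[h\,(f-f(x))\big]
=\E[G]+\cO(\epsilon^{-1}e^{-c/\epsilon})
=G(x)+\epsilon\,LG(x)+\cO(\epsilon^2).
\]
This is \eqref{result}, with $R_{\cH}(x)_{\alpha\beta}=LG(x)$.
\end{proof}

Larger values of $k$ in \eqref{iterate} continue \eqref{result} to all orders, the coefficient of $\epsilon^j$ being $L^jG(x)$.

The proof also gives uniformity. Suppose that $\cM$ is compact without boundary, that $p$ and $\cH$ are smooth everywhere, and that $p>0$. Locally in $x$, we can let $\psi$ depend smoothly on $x$ while $B$, $\chi$ and $c$ stay fixed. The functions $L^kF$ and $L^kG$ then depend smoothly on $x$, and $\int_{\{\phi<c\}}p\,dV$ stays bounded away from zero. So the coefficients are smooth in $x$, and by compactness the remainders are uniform on $\cM$.

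\subsection{Identifying the Tangent Space}\label{svd}

Taking the feature to be the data itself gives \cite[Corollary 3.2]{BH} and the scaling laws that are used there to separate tangent from normal directions.

\begin{cor}\label{cor1}
There is an $m\times m$ matrix $R_{\cI}(x)$ such that
\[
\lim_{N\to\infty}\frac1\epsilon XX^\top=\cI(x)^\top\cI(x)+\epsilon R_{\cI}(x)+\cO(\epsilon^2).
\]
In the limit of large data, $d$ singular values of $X$ equal $\sqrt\epsilon\,(1+\cO(\epsilon))$ and the other $m-d$ are $\cO(\epsilon)$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm1} to $\cH(z)=z$. (Integrability of $\cH$ was used only for admissibility, which holds here because $\|z-x\|^2e^{-\phi}$ is bounded.) The matrix $\cI(x)^\top\cI(x)$ is an orthogonal projection of rank $d$, and a symmetric perturbation of norm $\cO(\epsilon)$ moves each eigenvalue by $\cO(\epsilon)$.
\end{proof}

\subsection{Computing the Bias}\label{bias}

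Theorem~\ref{thm1} asserts only that $R_{\cH}(x)$ exists, but the formula $LG(x)$ is easy to evaluate. In this subsection, Latin subscripts denote partial derivatives at $u=0$, and repeated indices are summed. Put $\ell=\log\rho$ and $\Lambda F=\frac12F_{kk}+\ell_kF_k$. Near the origin $AW_f=b_f$, and differentiating this equation with the help of \eqref{Ab} gives
\begin{equation}\label{Lf}
(W_f^j)_k=\tfrac12\big(f_{jk}-\phi_{ijk}f_i\big),\qquad\text{so that}\qquad Lf(x)=\Lambda f-\tfrac12\phi_{ikk}f_i .
\end{equation}
We now choose $\psi$ to be the graph over the tangent space, $\psi(u)=x+(u,q(u))$, where $q(0)=0$ and $Dq(0)=0$.

\begin{prop}\label{prop1}
In the graph parametrization, let $S_{jk}=(\log p)_{jk}-\frac12\,q_{jk}\cdot q_{ii}$. Then $\ell_k=(\log p)_k$ and
\begin{equation}\label{R}
R_{\cH}(x)=\Lambda\cH\,(\Lambda\psi)^\top+\tfrac12\cH_{jk}\psi_{jk}^\top+\Lambda(\partial_j\cH)\,\psi_j^\top+\cH_j\,\Lambda(\partial_j\psi)^\top+S_{jk}\cH_j\psi_k^\top .
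\end{equation}
\end{prop}

\begin{proof}
Here $\phi=\frac12(\|u\|^2+\|q\|^2)$ and $\rho=p\det(I+Dq^\top Dq)^{1/2}$. Therefore
\[
\phi_{ijk}=0,\qquad \phi_{jkii}=q_{jk}\cdot q_{ii}+2q_{ij}\cdot q_{ik},\qquad \ell_k=(\log p)_k,\qquad \ell_{jk}=(\log p)_{jk}+q_{ij}\cdot q_{ik}.
\]
In particular $S_{jk}=\ell_{jk}-\frac12\phi_{jkii}$, and $LF(x)=\Lambda F$ by \eqref{Lf}. Differentiating $AW_f=b_f$ twice gives $(W_f^j)_{kl}=\frac13(f_{jkl}-\phi_{ijkl}f_i)$. With $t^j=f_{jii}-\phi_{jkii}f_k$, it follows that
\[
\Lambda W_f^j=\tfrac16t^j+\tfrac12\ell_kf_{jk},\qquad (Lf)_j=\tfrac13t^j+\tfrac12\ell_kf_{jk}+\ell_{jk}f_k .
\]
The sum of these two quantities is $\Lambda(\partial_jf)+S_{jk}f_k$. We apply the product rule $\Lambda(FF')=F(0)\Lambda F'+F'(0)\Lambda F+F_kF'_k$ to \eqref{G} and use $h(0)=0$, which yields
\[
LG(x)=\Lambda h\,\Lambda f+\tfrac12h_{jk}f_{jk}+\Lambda(\partial_jh)f_j+h_j\big(\Lambda W_f^j+(Lf)_j\big).
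\]
This is the $(\alpha,\beta)$ entry of \eqref{R}.
\end{proof}

If $v$ is normal to $\cM$ at $x$ and $w$ is orthogonal to the range of $D\cH(x)$, then \eqref{R} reduces to
\[
w^\top R_{\cH}(x)\,v=\tfrac14(w\cdot\cH_{jj})(v\cdot\psi_{kk})+\tfrac12(w\cdot\cH_{jk})(v\cdot\psi_{jk}).
\]
This is the expression for $R_{\cH}$ displayed in the proof in \cite{BH}. It describes this block only, and the other blocks need the remaining terms of \eqref{R}. For example, on the uniformly sampled unit circle with $\cH(z)=z$, the tangential entry of \eqref{R} is $-\frac12$. This agrees with the identity in Section~\ref{intro}, which gives $\epsilon^{-1}\E[\sin^2\theta]=\E[\cos\theta]=1-\epsilon/2+\cO(\epsilon^2)$.

\section{Recovering the Pullback Geometry}\label{pullback}

The iterated diffusion map also relies on \cite[Theorem 2.1]{BH}, which is taken from \cite[Theorem 4.7]{BS}. In this section we show that it too follows from \eqref{iterate}. The proofs of \eqref{iterate} and \eqref{Lf} apply to any smooth $\phi\ge0$ satisfying (P1) and (P2), and to any finite measure with a smooth positive density near $x$.

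As in \cite{BS}, let $\cM$ be compact without boundary and let $p$ be smooth and positive. Let $\cH:\cM\to\cN$ be a diffeomorphism, and let $\tilde g$ be the pullback of the metric $g_{\cN}$. Let $C$ be a smooth field of symmetric positive definite $m\times m$ matrices with $\cI C^{-1}\cI^\top=D\cH^\top D\cH$. In other words, $C^{-1}$ restricts to $\tilde g$ on each tangent space. Define
\[
\Phi(x,z)=\tfrac12(z-x)^\top C(x)^{-1}(z-x),\qquad \overline K(x,z)=e^{-\Phi(x,z)/\epsilon}+e^{-\Phi(z,x)/\epsilon}.
\]

\begin{thm}[{\cite{BS}; \cite[Theorem 2.1]{BH}}]\label{thm2}
For every smooth $f$ and every $x\in\cM$, almost surely,
\[
\lim_{N\to\infty}\frac2\epsilon\left(\frac{\sum_j\overline K(x,x_j)f(x_j)/\sum_l\overline K(x_j,x_l)}{\sum_j\overline K(x,x_j)/\sum_l\overline K(x_j,x_l)}-f(x)\right)=\Delta_{\tilde g}f(x)+\cO(\epsilon),
\]
and $\Delta_{\tilde g}f(x)=\Delta_{g_{\cN}}(f\circ\cH^{-1})(\cH(x))$.
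\end{thm}

\begin{proof}
The last identity holds because $\cH$ is an isometry for $\tilde g$. Write $p\,dV=\tilde p\,d\tilde V$, where $d\tilde V$ is the volume measure of $\tilde g$, and use normal coordinates for $\tilde g$ centered at $x$. In these coordinates $\tilde g_u=I+\cO(\|u\|^2)$, and Taylor's theorem gives
\[
\Phi(u,v)=\tfrac12\tilde g_u(v-u,v-u)+T_u(v-u)+\cO(\|v-u\|^4),
\]
where $T_u$ is a cubic form depending smoothly on $u$. Hence $\phi^+=\Phi(x,\cdot)$ and $\phi^-=\Phi(\cdot,x)$ satisfy $\phi^\pm(u)=\frac12\|u\|^2\pm T_0(u)+\cO(\|u\|^4)$. Both satisfy (P1), and both satisfy (P2) because $\Phi(x,z)$ is at least a constant multiple of $\|z-x\|^2$.

Let $\E^\pm$ and $L^\pm$ be the averages and operators built from $\phi^\pm$ and the measure $d\tilde V$. The density of this measure has zero gradient at the origin, and the cubic terms of $\phi^\pm$ are opposite. So \eqref{Lf} gives
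\begin{equation}\label{sum}
L^+F(x)+L^-F(x)=\Delta_{\tilde g}F(x).
\end{equation}

This time we also need the masses $Z^\pm=\int e^{-\phi^\pm/\epsilon}\,d\tilde V$. By \eqref{iterate} with $F=\phi^\pm$ and $k=3$,
\[
\frac{d}{d\epsilon}\log Z^\pm=\frac{\E^\pm[\phi^\pm]}{\epsilon^2}=\frac{d}{2\epsilon}+a^\pm(x)+\cO(\epsilon).
\]
As explained after Theorem~\ref{thm1}, the functions $a^\pm$ are smooth and the remainder is uniform in $x$. Substituting $u=\sqrt\epsilon\,v$ and using dominated convergence shows that $(2\pi\epsilon)^{-d/2}Z^\pm\to1$. Integrating in $\epsilon$ therefore gives $Z^\pm=(2\pi\epsilon)^{d/2}(1+\epsilon a^\pm(x)+\cO(\epsilon^2))$. Combining this with \eqref{iterate} and \eqref{sum}, we find for smooth $F$, uniformly in $x$,
\begin{equation}\label{K}
\cK F(x):=\frac{1}{2(2\pi\epsilon)^{d/2}}\int_{\cM}\overline K(x,\cdot)\,F\,d\tilde V=F(x)+\frac\epsilon2\Big(\Delta_{\tilde g}F+(a^++a^-)F\Big)(x)+\cO(\epsilon^2).
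\end{equation}

For fixed $\epsilon$ the kernel $\overline K$ is positive and uniformly continuous. The strong law on a countable dense set, together with equicontinuity, shows that $N^{-1}\sum_l\overline K(z,x_l)$ converges almost surely to $2(2\pi\epsilon)^{d/2}\cK\tilde p(z)$, uniformly in $z$. By the strong law again, the expression in parentheses in the theorem converges to
\[
\frac{\cK[F\eta](x)}{\cK[\eta](x)},\qquad\text{where } F=f-f(x)\text{ and }\eta=\tilde p/\cK\tilde p .
\]
By \eqref{K}, we have $\eta=1-\epsilon r+\cO(\epsilon^2)$ uniformly, with $r$ smooth and independent of $\epsilon$. The operator $\cK$ is positive and $\cK1=1+\cO(\epsilon)$, so it preserves uniform error bounds, and the denominator is $1+\cO(\epsilon)$. Since $F(x)=0$, equation \eqref{K} shows that the numerator is
\[
\cK F(x)-\epsilon\,\cK[Fr](x)+\cO(\epsilon^2)=\frac\epsilon2\Delta_{\tilde g}f(x)+\cO(\epsilon^2).\qedhere
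\]
\end{proof}

\section{Conclusion}

The derivative estimate of Berry and Harlim follows from the single identity \eqref{key}. One application of it produces the derivative, and further applications produce the bias to any order. Only integer powers of $\epsilon$ ever appear, so there are no odd terms to cancel. The curvature and the sampling density remain inside the operator $L$, and they need to be examined only if one wants the explicit formula \eqref{R}.

The method has limits. It uses the exponential form of the weight, which is the form in Theorem~\ref{thm1}, and we have not treated the other radial kernels mentioned in a remark in \cite{BH}. Like the original theorem, our results take $N\to\infty$ before $\epsilon\to0$ and give no bounds for finite samples. They also do not address the questions raised in \cite{BH} about the long-time behavior of the iterated diffusion map.

\end{document}
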